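\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Qc}{Q^{\textup{c}}}
\newcommand{\Qlb}{Q^{\textup{lb}}}

\begin{document}

\title{A Sharp Sizing Criterion for Hybrid Storage in Grid-Connected Photovoltaic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper addresses the sizing of storage that consists of several batteries with different charging times, as used with grid-connected photovoltaic (PV) systems. A single battery is sized by two numbers: the peak power and the largest swing in stored energy. For several batteries, the natural replacement is the window curve, which records the largest net energy exchanged in a time window of each length. The batteries must cover this curve, but covering it is not sufficient. We determine exactly how much more is needed. If a fleet of batteries covers the curve, then it can follow the profile once its power ratings are multiplied by $\gamma_*=1/(1-\sin\theta_*)=3.0638\ldots$, where $\theta_*=\cos\theta_*$. No energy capacity has to be added. This holds for any number of batteries, any horizon, and any profile. No smaller factor works, even if the energy capacities are multiplied by an arbitrarily large constant. We derive bounds with best possible ratio on the critical storage investment, extend the criterion to distributed storage, and give an algorithm whose output is within $\gamma_*$ of the cheapest design for all technology prices at once. The result also shows that the $K$-divisibility constant of the couple $(C,C^1)$, studied in interpolation theory since the early 1980s, equals $\gamma_*$.
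\end{abstract}

\section{Introduction} \label{section1}

The output of a photovoltaic (PV) array varies on many time scales. Passing clouds change it within seconds, the sun sets once a day, and weather and seasons act over weeks and months. Storage can absorb these variations, but no one technology is economical on all scales. Ultracapacitors offer cheap power, long-duration stores offer cheap energy, and common battery types lie in between. Such devices are therefore combined into hybrid systems. The designer then has to decide how much storage of each charging time is required.

For one battery, the sizing problem is well understood. In~\cite{RKM}, Ru, Kleissl, and Martinez define the critical capacity beyond which the operating cost of a grid-connected PV system stops decreasing. They enclose it between explicit lower and upper bounds, obtained from power and energy requirements. Their analysis covers parallel batteries with a common charging time, and they name distributed storage and nonlinear converters as open directions. Less is known when the charging times differ. In~\cite{Makarov}, the imbalance is split into frequency bands and storage is sized for each band. In~\cite{Evans1}, a single curve is shown to characterize exactly what a heterogeneous fleet can deliver if it only discharges; charging and transfers between devices are left open there. One discharge followed by a recovery is treated in~\cite{Evans2}, and fleets that only charge are treated in~\cite{Angeli}. For fleets that move energy in both directions, the exact description in~\cite{Wen} has exponentially many inequalities, and subfamilies, including the inequalities on time windows, are proposed there as outer approximations. Inner approximations by one or several virtual batteries are constructed in~\cite{Hao,AlTaha}. The recent realizability analysis in~\cite{Elsaadany} starts from a common ratio of power to energy. We know of no result in this literature that bounds the gap between a simple necessary condition and a sufficient one uniformly over all fleets and horizons.

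The closest earlier results belong to interpolation theory. The $K$-divisibility theorem of Brudnyi and Krugljak~\cite{BK}, with the constant of~\cite{CJM}, can be applied to the couple $(C,C^1)$ of continuous and continuously differentiable functions. In storage terms, it says that the window inequalities become sufficient when both the energy capacities and the power ratings are multiplied by $3+2\sqrt2\approx5.83$. Krugljak showed that the best constant for this couple exceeds $1$, and Podogova showed that it is at least $(3+2\sqrt2)/(1+2\sqrt2)\approx1.52$; see the account in~\cite{AC}. To our knowledge, its value has remained unknown.

In this paper, we ask to what extent the window inequalities determine the size of hybrid storage. The answer is given by the constant
\begin{equation}
\gamma_*=\frac{1}{1-\sin\theta_*}=3.0638\ldots~,\qquad\text{where }\theta_*=\cos\theta_*=0.7390\ldots~. \label{eq:gamma}
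\end{equation}
Our contributions are as follows: i) the window inequalities become sufficient when the power ratings alone are multiplied by $\gamma_*$ (Theorem~\ref{thm:upper}); ii) the factor $\gamma_*$ is best possible, and multiplying the energy capacities by a constant does not lower it (Theorem~\ref{thm:lower}); iii) the critical investment lies between two bounds with ratio $\gamma_*$, for any tariff and any curve of the shared converter (Theorem~\ref{thm:bounds}), and the criterion extends to networks (Proposition~\ref{prop:network}); and iv) a convex hull computation yields a design that is near-optimal for all prices (Proposition~\ref{prop:algorithm}). The proofs connect cuts in a flow network with an extremal problem for martingales, which we solve by Burkholder's method of special concave functions~\cite{Burkholder}.

Section~\ref{section2} describes the model and states the sizing problem. The bounds and their sharpness are proved in Section~\ref{section3}. Section~\ref{section4} gives the algorithm, Section~\ref{section5} gives two examples, and Section~\ref{section6} concludes. The $K$-divisibility constant is derived in the Appendix.

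\section{Problem Formulation} \label{section2}

We use the system of~\cite{RKM} on a time interval $[0,T]$. Its battery is replaced by a fleet of $n$ batteries, which share a DC bus and one converter to the AC bus.

\subsection{Batteries}
Battery $k$ has energy capacity $C_k>0$, power rating $P_k>0$, and minimum charging time $T_k=C_k/P_k$. The batteries are numbered so that $T_1\ge\dots\ge T_n$, and batteries of size zero are omitted. The stored energy $E_k$ satisfies
\begin{equation}
E_k(0)=0~,\qquad 0\le E_k(t)\le C_k~,\qquad |E_k(t)-E_k(s)|\le P_k|t-s|~. \label{eq:battery}
\end{equation}
A \emph{profile} is a Lipschitz function $E:[0,T]\to[0,\infty)$ with $E(0)=0$. The fleet $(C,P)$ \emph{follows} $E$ if $E=\sum_kE_k$ for some functions satisfying Eq.~\eqref{eq:battery}. The set of profiles that it follows is denoted by $\F(C,P)$.

\subsection{PV Generation, Load, and Grid}
The rest of the system sees only the total $E$. The power purchased from the grid is
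$$P_{\textup{g}}(t)=P_{\textup{load}}(t)-\eta_{\textup{pv}}P_{\textup{pv}}(t)+\psi(\dot E(t))~,$$
where $P_{\textup{load}}$ is the load, $\eta_{\textup{pv}}P_{\textup{pv}}$ is the PV power on the AC side, and $\psi$ is the curve of the storage converter. A constant efficiency $\eta_{\textup{B}}$ corresponds to $\psi(x)=\max(x/\eta_{\textup{B}},\eta_{\textup{B}}x)$. Any other curve is allowed, convex or not.

\subsection{Operating Cost}
With electricity price $C_{\textup{g}}(t)$ and aging cost $KZ$ per unit of discharged energy, the cost of a profile is
$$J(E)=\int_0^T\big(C_{\textup{g}}(t)P_{\textup{g}}(t)+KZ\max(-\dot E(t),0)\big)\,dt~.$$
Let $\mathcal E$ be the set of profiles that satisfy the peak constraint $P_{\textup{g}}(t)\le D$ and meet a cost target $J(E)\le J_0$. Our results hold for an arbitrary nonempty set $\mathcal E$ of profiles.

\begin{remark}
As in~\cite{RKM}, the data on $[0,T]$ are known when the dispatch is chosen. Conversion losses and aging are charged to the energy that passes through the shared converter, so transfers between batteries on the DC bus are treated as free. Capacity fade within the horizon is neglected in Eq.~\eqref{eq:battery}. Its relative size is about $10^{-4}$ in the one-day example of~\cite{RKM}. \label{remark:scope}
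\end{remark}

\subsection{Storage Size Determination}

\begin{problem} (\textbf{Hybrid Storage Size Determination})
Given technologies with charging times $T_k$ and prices $\kappa_k>0$ per unit of capacity, determine the critical investment
\begin{equation}
\Qc=\inf\Big\{\sum_k\kappa_kC_k~:~C_k\ge0,~P_k=C_k/T_k,~\F(C,P)\cap\mathcal E\neq\emptyset\Big\}~. \label{eq:Qc}
\end{equation} \label{problem}
\end{problem}

If $n=1$, $\kappa_1=1$, and $J_0$ is the least cost attainable with unlimited capacity, then $\Qc$ is the critical capacity of~\cite{RKM} in the present model. For one sampled record and a convex cost, Problem~\ref{problem} can be solved numerically. Such a solution does not show which features of the data determine the size, or which other records and prices the design would suit. The next section answers these questions.

\section{Bounds on $\Qc$} \label{section3}

The \emph{window curve} of a function $E$ and the \emph{capability curve} of a fleet are defined for $\ell\ge0$ by
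$$\omega_E(\ell)=\max_{|t-s|\le\ell}|E(t)-E(s)|~,\qquad \varphi(\ell)=\sum_{k=1}^n\min(C_k,P_k\ell)~.$$
Let $\W(C,P)$ be the set of profiles with $\omega_E\le\varphi$. For $0\le k\le n$, put $b_k=\sum_{j\le k}P_j$ and $A_k=\sum_{j>k}C_j$. Because the charging times are ordered,
\begin{equation}
\varphi(\ell)=\min_{0\le k\le n}(A_k+b_k\ell)~. \label{eq:phi}
\end{equation}

\begin{proposition}
\textbf{i)} $\F(C,P)\subseteq\W(C,P)$.

\textbf{ii)} Every $X:[0,T]\to[0,A_0]$ with $\omega_X\le\varphi$ has a periodic extension to $\mathbb R$ whose range is exactly $[0,A_0]$ and whose window curve is at most $\varphi$. In particular, $X$ is a segment of a profile in $\W(C,P)$ on a longer horizon. \label{prop:basic}
\end{proposition}

\begin{proof}
\textbf{i)} In a window of length $\ell$, $E_k$ changes by at most $\min(C_k,P_k\ell)$.

\textbf{ii)} Append five pieces of duration $T_1$: a constant piece, linear ramps to $A_0$, to $0$, and to $X(0)$, and another constant piece. Repeat periodically. Windows of length $\ell\ge T_1$ cause no difficulty, since $\varphi(\ell)=A_0$. A shorter window cannot meet both a ramp and a copy of $X$. If it meets no ramp, the bound for $X$ applies. Otherwise, the change is at most $\ell A_0/T_1$, which is at most $\varphi(\ell)$ by concavity. Starting the extension at one of its zeros gives the last claim.
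\end{proof}

\subsection{Sufficiency of the Window Criterion}

We first work with $N\ge3$ time steps of unit length, arranged in a cycle $\mathbb Z_N$. For a vector $x$ and an arc $I$ of the cycle, write $x(I)=\sum_{i\in I}x_i$. A \emph{sign vector} is an element $u$ of $\{-1,1\}^N$, and $\nu(u)$ is the number of $i\in\mathbb Z_N$ with $u_i\ne u_{i+1}$. A \emph{run} of $u$ is a maximal arc on which $u$ is constant. A nonconstant $u$ has $\nu(u)$ runs, and a constant $u$ has the single run $\mathbb Z_N$. A \emph{merge} flips the sign of one run of a nonconstant vector, which joins that run to its neighbors.

Sign vectors will describe cuts. The next proposition shows that the best cuts for different batteries can be chosen nested. The merging rule is familiar from rainflow counting and from maximum-scoring segment sets~\cite{Csuros}; we prove the version that we need.

\begin{proposition}
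Let $p$ be a sign vector, let $\tau_1\ge\dots\ge\tau_n>0$, and put $u^{n+1}=p$. There are sign vectors $u^1,\dots,u^n$ such that $u^k$ minimizes $\|p-u\|_1+\tau_k\nu(u)$ over sign vectors $u$, and $u^k$ is obtained from $u^{k+1}$ by a possibly empty sequence of merges. \label{prop:nested}
\end{proposition}

\begin{proof}
Define the height of a run $I$ of $u$ as $h_I=\sum_{i\in I}p_iu_i$. Call $v$ \emph{coarser} than $u$ if it is constant on each run of $u$. In this case,
\begin{equation}
\|p-v\|_1=\|p-u\|_1+2\sum_{I:\,v\ne u\text{ on }I}h_I~. \label{eq:height}
\end{equation}
Call $u$ \emph{$\tau$-good} if its heights are nonnegative and, for each parameter $\tau'\ge\tau$, some minimizer is coarser than $u$.

The vector $p$ is $\tau$-good for every $\tau>0$. Indeed, if a minimizer agrees with $p$ at one point of a run of $p$, setting it equal to $p$ on the whole run increases neither term of the objective.

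Let $u$ be $\tau$-good. If $u$ is constant, it is a minimizer for $\tau$ by Eq.~\eqref{eq:height}. The same holds if all heights are at least $\tau$, because each flipped run removes at most two sign changes.

Otherwise, let $I$ be a run of least height $h<\tau$, and let $L,R$ be its neighbors. We claim that the vector obtained by flipping $I$ is $\tau$-good. The new run has height $h_L-h+h_R\ge0$, or $h_L-h\ge0$ if $L=R$. Let $v$ be a minimizer for $\tau'\ge\tau$ that is coarser than $u$ and is not constant on $L\cup I\cup R$. There are two cases.
\begin{itemize}
\item $v_L=v_R\ne v_I$. Flipping $v$ on $I$ changes the objective by at most $2h-2\tau'<0$, which is impossible.
\item $v_L\ne v_R$. Then $v$ agrees with $u$ on exactly one of these two runs, say $L$. Set $v$ equal to $v_L$ on $I\cup R$. The first term changes by at most $2h-2h_R\le0$. One sign change at an end of $I$ disappears, and at most one appears at the far end of $R$. We obtain a minimizer that is constant on $L\cup I\cup R$.
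\end{itemize}
This proves the claim. Each merge reduces the number of runs, so finitely many merges lead to a $\tau$-good minimizer for $\tau$. Apply this successively with $\tau=\tau_n,\dots,\tau_1$.
\end{proof}

The constant $\gamma_*$ enters through the following functions. For $m\in\mathbb R$, $|y|\le1$, and $0\le k\le n$, define
\begin{equation}
V_k(m,y)=\min_{|\theta|\le\theta_*}\Big(b_k\,a(\theta,y)+\frac{m\theta}{\theta_*}\Big)~,\qquad a(\theta,y)=\gamma_*(1-y\sin\theta)-\frac{\cos\theta}{\theta_*}~. \label{eq:V}
\end{equation}

\begin{proposition}
Let $\sigma\in\{-1,1\}$.
\begin{itemize}
\item[\textbf{i)}] Each $V_k$ is concave in $(m,y)$ and $1$-Lipschitz in $m$, and $V_0\le0$.
\item[\textbf{ii)}] If $\sigma m\le b_n$, then $V_n(m,\sigma)\ge\sigma m$.
\item[\textbf{iii)}] If $\sigma m\le b_{k-1}$, then $V_k(m,y)\le V_{k-1}(m,y)+\gamma_*P_k(1-\sigma y)$.
\end{itemize} \label{prop:V}
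\end{proposition}

\begin{proof}
\textbf{i)} $V_k$ is a minimum of affine functions whose slopes in $m$ lie in $[-1,1]$, and $V_0=-|m|$.

Since $V_k(-m,-y)=V_k(m,y)$, we may take $\sigma=1$ in the other parts. The function
$$q(\theta)=\frac{1+\sin\theta}{\cos\theta}=\frac{\cos\theta}{1-\sin\theta}$$
is increasing on $[-\theta_*,\theta_*]$, and $q(\theta_*)=\gamma_*\theta_*$ by Eq.~\eqref{eq:gamma}.

\textbf{ii)} The function $a(\theta,1)+\theta/\theta_*$ equals $1$ at $\theta_*$. Its derivative is $(q(\theta)-\gamma_*\theta_*)\cos\theta/\theta_*\le0$. Hence, for all $|\theta|\le\theta_*$,
$$b_n\,a(\theta,1)\ge b_n(1-\theta/\theta_*)\ge m(1-\theta/\theta_*)~,$$
which gives $V_n(m,1)\ge m$.

\textbf{iii)} If $\theta$ attains the minimum that defines $V_{k-1}(m,y)$, then $V_k(m,y)\le V_{k-1}(m,y)+P_k\,a(\theta,y)$. It suffices to find such a $\theta$ with $a(\theta,y)\le\gamma_*(1-y)$, or equivalently,
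\begin{equation}
\gamma_*\theta_*y\le q(\theta)~. \label{eq:q}
\end{equation}
If $\theta_*$ is a minimizer, then Eq.~\eqref{eq:q} holds because $y\le1$. This covers $b_{k-1}=0$, since then $m\le0$. Otherwise, $b_{k-1}>0$ and the derivative at a minimizer $\theta<\theta_*$ is nonnegative. This means that
$$\gamma_*\theta_*y\cos\theta\le \frac{m}{b_{k-1}}+\sin\theta\le1+\sin\theta~,$$
which is Eq.~\eqref{eq:q}.
\end{proof}

We can now pass from inequalities on single windows to inequalities on all cuts.

\begin{proposition}
Suppose $x(\mathbb Z_N)=0$ and $|x(I)|\le\varphi(|I|)$ for every arc $I$. Then, for all sign vectors $p,u^1,\dots,u^n$,
\begin{equation}
\sum_ix_ip_i\le\sum_{k=1}^n\big(\gamma_*P_k\|p-u^k\|_1+C_k\,\nu(u^k)\big)~. \label{eq:cut}
\end{equation} \label{prop:cut}
\end{proposition}

\begin{proof}
It suffices to treat the minimizers given by Proposition~\ref{prop:nested} with $\tau_k=T_k/\gamma_*$. For a run $I$ of a sign vector $u$, let $\sigma_I$ be its sign. Put $e_I=\sigma_I$ if $u$ is nonconstant, and $e_I=0$ if $u$ is constant. Define
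$$m_{k,I}=\frac{x(I)-A_ke_I}{|I|}~,\qquad \Psi_k(u)=\sum_{I\text{ run of }u}|I|\,V_k\Big(m_{k,I},\frac{p(I)}{|I|}\Big)~.$$
For every $k$ and every run $I$,
\begin{equation}
\sigma_Im_{k,I}\le b_k~. \label{eq:oneside}
\end{equation}
For nonconstant $u$ this follows from Eq.~\eqref{eq:phi}, and for constant $u$ we have $m_{k,I}=0$.

Since $A_n=0$, Eq.~\eqref{eq:oneside} and part ii) of Proposition~\ref{prop:V} give
$$\sum_ix_ip_i\le\Psi_n(p)=\Psi_n(u^{n+1})~.$$

A merge either joins three runs with signs $\sigma,-\sigma,\sigma$ into a run with sign $\sigma$, or joins two runs of opposite signs into the whole cycle. In both cases the quantities $|I|$, $x(I)$, $p(I)$, and $e_I$ add up. By concavity of $V_k$, a merge does not decrease $\Psi_k$. Thus
$$\Psi_k(u^{k+1})\le\Psi_k(u^k)~.$$

Next, $|I|\,|m_{k,I}-m_{k-1,I}|=C_k|e_I|$. We use the Lipschitz bound to replace $m_{k,I}$ by $m_{k-1,I}$, and then use part iii), which applies by Eq.~\eqref{eq:oneside}. This gives
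\begin{align*}
\Psi_k(u^k)&\le\Psi_{k-1}(u^k)+\sum_I\Big(\gamma_*P_k\big(|I|-\sigma_Ip(I)\big)+C_k|e_I|\Big)\\
&=\Psi_{k-1}(u^k)+\gamma_*P_k\|p-u^k\|_1+C_k\,\nu(u^k)~.
\end{align*}
Chaining these inequalities for $k=n,\dots,1$ and using $\Psi_0\le0$ proves Eq.~\eqref{eq:cut}.
\end{proof}

We also need Gale's theorem~\cite{Gale}. In a finite undirected graph with edge capacities, real supplies at the vertices with sum zero can be routed by a flow if and only if the total supply of each vertex set is at most the capacity of the edges leaving it.

\begin{theorem}
For every fleet and every horizon,
$$\F(C,P)\subseteq\W(C,P)\subseteq\F(C,\gamma_*P)~.$$ \label{thm:upper}
\end{theorem}

\begin{proof}
The first inclusion is part i) of Proposition~\ref{prop:basic}. Let $E\in\W(C,P)$. Then $0\le E\le A_0$, and we extend $E$ periodically as in part ii). Divide one period into $N$ equal steps, take the step as the unit of time, and put $x_i=E(i)-E(i-1)$. This vector satisfies the hypotheses of Proposition~\ref{prop:cut}.

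Consider the graph with vertices $(k,i)$, where $0\le k\le n$ and $i\in\mathbb Z_N$. The vertex $(0,i)$ has supply $x_i$, and the other vertices have supply zero. For $k\ge1$, join $(0,i)$ to $(k,i)$ with capacity $\gamma_*P_k$, and join $(k,i)$ to $(k,i+1)$ with capacity $C_k/2$. Encode a vertex set by sign vectors $p,u^1,\dots,u^n$, one for each layer, with $+1$ indicating membership. Its supply is half the left side of Eq.~\eqref{eq:cut}, and its cut capacity is half the right side. Hence a feasible flow exists.

Let $E_k^N(i)$ be $C_k/2$ plus the flow from $(k,i)$ to $(k,i+1)$, and interpolate linearly. Then $0\le E_k^N\le C_k$. By conservation of flow, $E_k^N$ is $\gamma_*P_k$-Lipschitz, and $\sum_kE_k^N-E$ is constant on the grid.

Return to the original unit of time and let $N\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to functions $E_k$ with the same bounds, for which $\sum_kE_k-E$ is constant. The sum takes values in $[0,A_0]$, and $E$ attains both $0$ and $A_0$, so the constant is zero. Finally, $E(0)=0$ forces $E_k(0)=0$ for all $k$.
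\end{proof}

\begin{remark}
The fleet $(C,\gamma_*P)$ follows every profile whose window curve lies below $\varphi$. For uncertain PV generation, it is therefore enough to bound the window curves of the scenarios. The order and the number of the cycles in each scenario need not be known at the design stage.
\end{remark}

\subsection{Sharpness of the Factor}

The extremal profiles oscillate on many separated time scales, and their local averages form a martingale. All martingales below are defined on finite probability spaces and start from a constant.

\begin{proposition}
For every $0<\gamma<\gamma_*$, there are numbers $0=b_0<b_1<\dots<b_n$ and a martingale $(M_k,Y_k)_{k=0}^n$ with $M_0=0$, $|M_k|\le b_k$, and $|Y_n|=1$, such that
\begin{equation}
\Ex[M_nY_n]-\gamma\sum_{k=1}^n(b_k-b_{k-1})\,\Ex\big[1-|Y_{k-1}|\big]>0~. \label{eq:gain}
\end{equation} \label{prop:martingale}
\end{proposition}

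\begin{proof}
For $|m|\le b$ and $|y|\le1$, a \emph{plan} from $(b,m,y)$ consists of numbers $b=b_0\le\dots\le b_n$ and a martingale starting at $(m,y)$ with $|M_k|\le b_k$ and $|Y_n|=1$. Its \emph{gain} is the left side of Eq.~\eqref{eq:gain}. Let $U(b,m,y)$ be the supremum of the gains.

It suffices to show that $U(0,0,0)>0$, because ties among the $b_k$ can be removed from a plan with positive gain. If $b_1=0$, then $M_1=0$, and we condition on an outcome of the first step that has positive conditional gain. If $b_k=b_{k-1}$ with $k\ge2$, we delete the index $k-1$, which leaves the gain unchanged.

Suppose that $U(0,0,0)\le0$. By symmetry and scaling, $U(b,-m,-y)=U(b,m,y)$ and $U(cb,cm,y)=cU(b,m,y)$ for $c>0$. Let $b'\ge b$, and let $(m,y)$ be a convex combination, with weights $\lambda_1,\lambda_2$, of points $z_1,z_2\in[-b',b']\times[-1,1]$. Then
\begin{equation}
U(b,m,y)\ge\lambda_1U(b',z_1)+\lambda_2U(b',z_2)-\gamma(b'-b)(1-|y|)~. \label{eq:bellman}
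\end{equation}
To see this, take one random step to $z_1$ or $z_2$ and continue with a plan from there. The two plans can be given the same sequence of bounds by inserting or appending steps at which the martingale does not move. Such steps do not change the gain.

Put $f(y)=U(1,1,y)$. The plan with $b_1=1$, $M_1=1$, and $Y_1=\pm1$ gives $f(y)\ge y$. Splitting $(0,0)$ into $\pm(1,y)$ in Eq.~\eqref{eq:bellman}, with $b=0$ and $b'=1$, gives $f(y)\le\gamma$. Therefore
$$g(s)=\sup_{|y|\le1}\big(f(y)-sy\big)$$
is finite and $1$-Lipschitz, and $g(-s)\ge1+s$.

Let $h>0$ and $y_1,y_2\in[-1,1]$. Apply Eq.~\eqref{eq:bellman} with $b=m=1$, $b'=1+h$, and
$$z_1=(1+h,y_1)~,\quad z_2=-(1+h,y_2)~,\quad \lambda_1=\frac{1+h/2}{1+h}~,\quad\lambda_2=\frac{h/2}{1+h}~.$$
With $y=\lambda_1y_1-\lambda_2y_2$ and $1-|y|\le1-y$, we obtain
$$\big(1+\tfrac h2\big)f(y_1)+\tfrac h2f(y_2)\le f(y)+\gamma h(1-y)~.$$
Subtract $s(1+h)y$ from both sides and take the supremum over $y_1,y_2$:
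$$\big(1+\tfrac h2\big)g(s)+\tfrac h2g(-s)\le g\big(s+h(s+\gamma)\big)+\gamma h~.$$
Subtract $g(s)$, divide by $h$, and let $h\to0$. For almost every $s\in(-\gamma,\gamma)$, this gives
\begin{equation}
-g'(s)\le\frac{r(s)}{\gamma+s}~,\qquad\text{where } r(s)=r(-s)=\gamma-\frac{g(s)+g(-s)}2~. \label{eq:ode}
\end{equation}

For $0\le\theta\le\theta_*$, put $s=\gamma\sin\theta$ and $\mu=\theta/\cos\theta$. Then $\mu$ increases from $0$ to $1$, and $\mu'=(1+\mu\sin\theta)/\cos\theta$. The function
$$H(\theta)=\frac{1+\mu}2\,g(-s)-\frac{1-\mu}2\,g(s)-\mu\gamma$$
is Lipschitz, and $H(0)=0$. By Eq.~\eqref{eq:ode} at $s$ and at $-s$, almost everywhere
\begin{align*}
H'&=-\mu'r(s)-\gamma\cos\theta\Big(\frac{1+\mu}2\,g'(-s)+\frac{1-\mu}2\,g'(s)\Big)\\
&\le r(s)\Big(-\mu'+\frac{1+\mu}2\,\frac{\cos\theta}{1-\sin\theta}+\frac{1-\mu}2\,\frac{\cos\theta}{1+\sin\theta}\Big)=0~.
\end{align*}
Hence
$$0\ge H(\theta_*)=g(-\gamma\sin\theta_*)-\gamma\ge1-\gamma(1-\sin\theta_*)~.$$
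This means $\gamma\ge\gamma_*$, a contradiction.
\end{proof}

The next proposition turns a martingale into a storage profile.

\begin{proposition}
Let $0=b_0<\dots<b_n$, and let $(M_k,Y_k)$ be a martingale with $M_0=0$, $|M_k|\le b_k$, and $|Y_n|=1$. Put $P_k=b_k-b_{k-1}$ and $\pi_k=\Ex[1-|Y_{k-1}|]$. For every $\varepsilon>0$, there are capacities $C_k>0$ with $T_1\ge\dots\ge T_n$, and a function $X:[0,1]\to[0,A_0]$ with $\omega_X\le\varphi$, that have the following property. If $X=\sum_kX_k$, where $X_k$ is $P_k'$-Lipschitz and $\max X_k-\min X_k\le C_k'$, then
\begin{equation}
\Ex[M_nY_n]\le\sum_{k=1}^n\Big(\pi_kP'_k+\varepsilon\,\frac{C'_k}{C_k}\Big)~. \label{eq:test}
\end{equation} \label{prop:embedding}
\end{proposition}

\begin{proof}
We divide $[0,1]$ into nested intervals, called blocks. Each block of level $k$ is labeled by an atom of the filtration at time $k$. The only block of level $0$ is $[0,1]$.

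Suppose there are $N_{k-1}$ blocks of level $k-1$. Choose $C_k>0$ so small that $C_kN_{k-1}\le\varepsilon$ and, if $k\ge2$, $C_k/P_k\le T_{k-1}$. Cut each block into pieces of length at most $C_k/(4b_n)$. Cut each piece into blocks of level $k$, one for each successor of its label, with lengths proportional to the conditional probabilities. Let $m_k(t)$ and $y_k(t)$ be the values of $M_k$ and $Y_k$ on the label of the level-$k$ block containing $t$. Under Lebesgue measure, these functions have the same joint law as the martingale.

The difference $m_k-m_{k-1}$ is at most $2b_n$ in absolute value and has integral zero over each piece. An interval $I$ covers at most two pieces partially, so $|\int_I(m_k-m_{k-1})|\le C_k$. Writing $m_n=m_k+\sum_{j>k}(m_j-m_{j-1})$ gives
$$\Big|\int_Im_n\Big|\le b_k|I|+A_k\qquad(0\le k\le n)~.$$
Let $X$ be the primitive of $m_n$ with minimum zero. By Eq.~\eqref{eq:phi}, $\omega_X\le\varphi$, and hence $X\le A_0$.

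Let $\sigma_k(t)\in\{-1,1\}$ be the sign of $y_{k-1}(t)$, taken to be $1$ at zero. It is constant on blocks of level $k-1$, and $\int_0^1|y_n-\sigma_k|=\int_0^1(1-\sigma_ky_n)=\pi_k$. Therefore
$$\int_0^1\dot X_ky_n=\int_0^1\dot X_k(y_n-\sigma_k)+\int_0^1\dot X_k\sigma_k\le\pi_kP_k'+N_{k-1}C_k'~.$$
The left sides add up to $\int_0^1m_ny_n=\Ex[M_nY_n]$, which proves Eq.~\eqref{eq:test}.
\end{proof}

\begin{theorem}
For every $0<\gamma<\gamma_*$ and every $\Lambda\ge1$, there are a fleet and a horizon such that $$\W(C,P)\not\subseteq\F(\Lambda C,\gamma P)~.$$ \label{thm:lower}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:embedding} to the martingale of Proposition~\ref{prop:martingale}. By Proposition~\ref{prop:basic}, $X$ is a segment of a profile $E\in\W(C,P)$. If $E\in\F(\Lambda C,\gamma P)$, then Eq.~\eqref{eq:test} gives $\Ex[M_nY_n]\le\gamma\sum_k\pi_kP_k+n\Lambda\varepsilon$. For small $\varepsilon$, this contradicts Eq.~\eqref{eq:gain}.
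\end{proof}

We return to Problem~\ref{problem}. Define $\Qlb$ by Eq.~\eqref{eq:Qc} with $\W$ in place of $\F$. This definition involves no dispatch of the individual batteries.

\begin{theorem}
$\Qlb\le\Qc\le\gamma_*\Qlb$. The factor $\gamma_*$ cannot be reduced, even when $\mathcal E$ consists of one profile. \label{thm:bounds}
\end{theorem}

\begin{proof}
The bounds follow from Theorem~\ref{thm:upper} and $\F(C,\gamma_*P)\subseteq\F(\gamma_*C,\gamma_*P)$. For $\gamma<\gamma_*$, take the fleet and the profile in the proof of Theorem~\ref{thm:lower}. Let $\mathcal E=\{E\}$ and $\kappa_k=(\pi_kP_k+\varepsilon)/C_k$. Then $\Qlb\le\sum_k\pi_kP_k+n\varepsilon$. Eq.~\eqref{eq:test} with $P_k'=C_k'/T_k$ gives $\Qc\ge\Ex[M_nY_n]$. For small $\varepsilon$, Eq.~\eqref{eq:gain} yields $\Qc>\gamma\Qlb$.
\end{proof}

Many hybrid systems use only two technologies, and then the factor is considerably smaller.

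\begin{proposition}
Let $n=2$ and $\beta=P_1/(P_1+P_2)$. For each fixed $\beta\in(0,1)$, Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $\gamma_*$ replaced by
$$\gamma_2(\beta)=\frac{1+\beta}{1-\beta+2\beta^2}~.$$ \label{prop:two}
\end{proposition}

\begin{proof}
Normalize $b_2=1$, so that $b_1=\beta$, and write $\gamma=\gamma_2(\beta)\ge1$. The proof of Theorem~\ref{thm:upper} uses the functions $V_k$ only through Proposition~\ref{prop:V}. We verify that proposition, with $\gamma$ in place of $\gamma_*$, for
$$V_k(m,y)=\min\big(m+c_k(1-y),\,-m+c_k(1+y)\big)~,\qquad(c_0,c_1,c_2)=(0,\gamma\beta,1)~.$$
Part i) is clear, and by symmetry we take $\sigma=1$. Part ii) holds because $V_2(m,1)=m$ for $m\le1$. For $k=1$, part iii) holds because $V_0=m$ when $m\le0$.

For $k=2$ and $m\le\beta$, we compare $V_2-\gamma(1-\beta)(1-y)$ with each term in the minimum that defines $V_1$. The comparison with the first term follows from $\gamma\ge1$. The comparison with the second follows from
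$$\min(2\beta+1-y,\,1+y)\le\gamma\big(\beta(1+y)+(1-\beta)(1-y)\big)~.$$
Both sides are affine on $[-1,\beta]$ and on $[\beta,1]$. The inequality holds at $y=\pm1$ and is an equality at $y=\beta$, so it holds throughout.

For sharpness, let $(M_1,Y_1)$ equal $(\beta,\beta)$ or $(-\beta,-1)$, each with probability $1/2$. From the first point the martingale moves to $\pm(1,1)$, and at the second it stays. Then $\Ex[M_2Y_2]=\pi_1=(1+\beta)/2$ and $\pi_2=(1-\beta)/2$. Thus $\Ex[M_2Y_2]=\gamma_2(\beta)(\pi_1P_1+\pi_2P_2)$, and we conclude with Proposition~\ref{prop:embedding} as before.
\end{proof}

\begin{remark}
The maximum of $\gamma_2$ is attained at $\beta=\sqrt2-1$ and equals $(3+2\sqrt2)/(1+2\sqrt2)\approx1.52$. This is Podogova's lower bound quoted in Section~\ref{section1}. It is thus exact for two batteries, and about half of the true value for general fleets.
\end{remark}

\subsection{Distributed Storage}

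Suppose now that the batteries are connected to the converter through a lossless network of lines with power limits. The converter is at node $0$, and battery $k$ is at its own node $k$. Its rating $P_k$ is represented by the limit of the single line leading to that node. Flows are subject only to conservation and to the line limits, as on a radial feeder or a network with controllable lines. For a set $B$ of nodes, let $c(B)$ be the total limit of the lines leaving $B$. Define
$$\varphi_{\textup{net}}(\ell)=\min_{B\not\ni0}\Big(\ell\,c(B)+\sum_{k\notin B}C_k\Big)~.$$

\begin{proposition}
If the network can follow a profile $E$, then $\omega_E\le\varphi_{\textup{net}}$. Conversely, if $\omega_E\le\varphi_{\textup{net}}$, then the network can follow $E$ once its line limits are multiplied by $\gamma_*$. This factor is best possible. \label{prop:network}
\end{proposition}

\begin{proof}
In a window of length $\ell$, the energy stored in $B$ changes by at most $\ell\,c(B)$. The energy stored outside $B$ changes by at most $\sum_{k\notin B}C_k$. This proves the first claim.

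For a set $S$ of batteries, let $\rho(S)=\min\{c(B):S\subseteq B,~0\notin B\}$. This function is nondecreasing and submodular, and $\rho(\emptyset)=0$~\cite{Megiddo}. By the theorem on lexicographically optimal bases~\cite{Fujishige}, there are numbers $\tilde P_k\ge0$ with $\sum_{k\in S}\tilde P_k\le\rho(S)$ for all $S$, and with equality for every set of the form $S=\{k:\tilde P_k/C_k\le\lambda\}$. Taking $\lambda=1/\ell$ gives
$$\varphi_{\textup{net}}(\ell)\le\ell\rho(S)+\sum_{k\notin S}C_k=\sum_k\min(C_k,\tilde P_k\ell)~.$$
By Theorem~\ref{thm:upper}, $E\in\F(C,\gamma_*\tilde P)$, where batteries with $\tilde P_k=0$ stay idle. For almost every $t$ and every $B\not\ni0$,
$$\Big|\sum_{k\in B}\dot E_k(t)\Big|\le\gamma_*\sum_{k\in B}\tilde P_k\le\gamma_*c(B)~.$$
Gale's theorem provides the line flows. Sharpness follows from Theorem~\ref{thm:lower}, which is the case of a star network.
\end{proof}

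\section{Algorithm for Calculating the Storage Size} \label{section4}

Let $E$ be a required nonzero profile, for example an optimal profile of the single-battery problem in~\cite{RKM}. Suppose that it is linear between the sampling times $0,\delta,\dots,N\delta=T$. Put
$$\omega_j=\max_{|i-i'|\le j}|E(i\delta)-E(i'\delta)|~.$$
Then $\omega_E$ lies below the linear interpolant of the points $(j\delta,\omega_j)$. Indeed, $E(t)$ is the mean of $E(\delta\lfloor t/\delta+\xi\rfloor)$ over $\xi\in[0,1]$. Using the same $\xi$ at both ends of a window of length $(j+\lambda)\delta$, with $0\le\lambda<1$, bounds the increment by $(1-\lambda)\omega_j+\lambda\omega_{j+1}$.

Since capability curves are concave, $\Qlb$ for $\mathcal E=\{E\}$ is the value of a linear program in the $n$ capacities:
$$\min_{C\ge0}~\sum_k\kappa_kC_k\quad\text{s.t.}\quad\sum_kC_k\min(1,j\delta/T_k)\ge\omega_j~,\quad j=1,\dots,N~.$$
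If the charging times can be chosen freely, a design can be read directly from the data, as in Algorithm~\ref{algorithm}. The algorithm takes $O(N^2)$ operations and uses no prices.

\begin{algorithm}[ht]
\caption{Sizing from the Window Curve} \label{algorithm}
\begin{algorithmic}[1]
\REQUIRE The samples $E(0),E(\delta),\dots,E(N\delta)$
\ENSURE A fleet that follows $E$
\STATE Calculate $\omega_0,\dots,\omega_N$;
\STATE Let $\hat\omega$ be the least concave majorant of the points $(j\delta,\omega_j)$, extended as a constant beyond $T$;
\STATE Let $T_1>\dots>T_n>0$ be the corners of $\hat\omega$;
\STATE Let $P_k$ be the decrease in the slope of $\hat\omega$ at $T_k$, and let $C_k=P_kT_k$;
\STATE Output $(C,\gamma_*P)$.
\end{algorithmic}
\end{algorithm}

A \emph{price list} is a finite set of technologies with prices $\alpha_j\ge0$ per unit of energy and $\zeta_j\ge0$ per unit of power. Battery $k$ then costs $\kappa(C_k,P_k)=\min_j(\alpha_jC_k+\zeta_jP_k)$.

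\begin{proposition}
The output of Algorithm~\ref{algorithm} follows $E$. Its total energy capacity is $\max E$, which is the least possible. For every price list, its cost is at most $\gamma_*$ times that of any fleet that follows $E$. \label{prop:algorithm}
\end{proposition}

\begin{proof}
The capability curve of $(C,P)$ is $\hat\omega\ge\omega_E$, so the first claim follows from Theorem~\ref{thm:upper}. Moreover, $\sum_kC_k=\hat\omega(T)=\max E$.

The function $\tau\mapsto\kappa(\tau,1)$ is nonnegative, nondecreasing, concave, and piecewise linear. By homogeneity, there are nonnegative numbers $\alpha,\zeta,w_i,\ell_i$, depending only on the price list, such that
$$\kappa(C_k,P_k)=\alpha C_k+\zeta P_k+\sum_iw_i\min(C_k,P_k\ell_i)$$
for every battery. A fleet with capability curve $\varphi$ therefore costs $\alpha\varphi(\infty)+\zeta\varphi'(0^+)+\sum_iw_i\varphi(\ell_i)$, which is monotone in $\varphi$. If the fleet follows $E$, then $\varphi$ is a concave majorant of $\omega_E$, so $\varphi\ge\hat\omega$. Hence it costs at least as much as $(C,P)$. Finally, $\kappa(C_k,\gamma_*P_k)\le\gamma_*\kappa(C_k,P_k)$.
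\end{proof}

\section{Examples} \label{section5}

\subsection{Total Energy and Total Power}
The two numbers that size one battery give no guarantee for a fleet. Let $(C_1,P_1)=(1,\varepsilon)$ and $(C_2,P_2)=(\varepsilon,1)$. A single battery with the same totals stores $1+\varepsilon$ in one unit of time. After all ratings and capacities of the fleet are multiplied by $\Lambda$, it stores at most $2\Lambda\varepsilon$ in that time. No fixed $\Lambda$ suffices as $\varepsilon\to0$.

\subsection{A Partly Cloudy Day}
Suppose the storage must absorb $8$~kW during seven sunny periods of $45$ minutes. It must deliver $8$~kW during the six cloudy periods of $15$ minutes between them. Then $T=6.75$~h and $E(T)=30$~kWh. Since $E(t)-4t$ oscillates between $0$ and $3$, we obtain $\hat\omega(\ell)=\min(8\ell,\,3+4\ell,\,30)$. Step~4 of Algorithm~\ref{algorithm} gives a slow battery with $27$~kWh and $4$~kW, and a fast battery with $3$~kWh and $4$~kW.

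This fleet covers the window curve but does not follow $E$. Multiply both power ratings by $\gamma$. The slow battery must be full at time $T$. Its charging power is at most $4\gamma$ in sunny periods and at most $4\gamma-8$ in cloudy periods. Hence $27\gamma-12\ge27$, or $\gamma\ge13/9$.

At $\gamma=13/9$, running the slow battery at these two powers is feasible. The fast battery then gains $5/3$~kWh in each sunny period, loses $13/9$~kWh in each cloudy period, and first reaches $3$~kWh at time $T$. The required factor is thus exactly $13/9\approx1.44$, close to the guarantee $\gamma_2(1/2)=1.5$ of Proposition~\ref{prop:two}.

\section{Conclusions} \label{section6}

We showed that the window curve determines the storage needed by a hybrid system up to the factor $\gamma_*=3.0638\ldots$, and that this factor is exact. The margin has to be provided as power rating; extra energy capacity is not needed and, in the worst case, does not help. The same factor applies to the critical investment and to storage distributed over a network with one point of coupling. The analysis assumes known data, equal charging and discharging ratings, and free transfers between batteries (Remark~\ref{remark:scope}). Losses and aging caused by those transfers, loads at several nodes, and the exact factor for a fixed number $n\ge3$ of batteries are not covered here.

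\appendix[The $K$-Divisibility Constant of $(C,C^1)$]

The window curve $\omega_f$ of a continuous function $f$ is its modulus of continuity. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore have the following form.

\begin{proposition}
Let $\varphi_1,\varphi_2,\dots$ be continuous, concave, nondecreasing functions on $[0,\infty)$ with $\varphi_j(0)=0$ and $\sum_j\varphi_j(1)<\infty$. If $f:[0,1]\to\mathbb R$ is continuous and $\omega_f\le\sum_j\varphi_j$, then $f=\sum_jf_j$ uniformly, where
$$\omega_{f_j}(\ell)\le\varphi_j(\gamma_*\ell)\le\gamma_*\varphi_j(\ell)~.$$
For $\gamma<\gamma_*$, a decomposition with $\omega_{f_j}\le\gamma\varphi_j$ need not exist.
\end{proposition}

\begin{proof}
We may assume $\min f=0$. Let $f^N$ and $\varphi_j^N$ be the linear interpolants at the points $i/N$, with $\varphi_j^N$ constant beyond $1$. By concavity,
$$\varphi_j(\ell)\ge\varphi_j^N(\ell)=\sum_{i=1}^NP_{ji}\min(i/N,\ell)$$
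for some $P_{ji}\ge0$. As in Section~\ref{section4}, $\omega_{f^N}\le\sum_j\varphi_j^N$. The right side is the capability curve of a fleet with charging times $i/N$ and finite ratings $\sum_jP_{ji}$.

By Proposition~\ref{prop:basic} and Theorem~\ref{thm:upper}, $f^N$ splits among these batteries with ratings multiplied by $\gamma_*$. Share the energy of battery $i$ among the indices $j$ in proportion to $P_{ji}$. This gives $f^N=\sum_jf_j^N$ with $0\le f_j^N\le\varphi_j(1)$ and $\omega_{f_j^N}(\ell)\le\varphi_j(\gamma_*\ell)$. The Arzel\`a--Ascoli theorem, a diagonal subsequence, and the summability of $\varphi_j(1)$ give the decomposition of $f$. The inequality $\varphi_j(\gamma_*\ell)\le\gamma_*\varphi_j(\ell)$ follows from concavity.

For sharpness, take $f=X$ from Propositions~\ref{prop:martingale} and~\ref{prop:embedding}, with $\varphi_k(\ell)=\min(C_k,P_k\ell)$. Eq.~\eqref{eq:test} with $(C',P')=(\gamma C,\gamma P)$ contradicts Eq.~\eqref{eq:gain} for small $\varepsilon$.
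\end{proof}

Equip $C^1[0,1]$ with the seminorm $\|g'\|_\infty$, and let $K(t,f)=\inf_{g\in C^1}(\|f-g\|_\infty+t\|g'\|_\infty)$. The $K$-divisibility constant is the infimum of the $\gamma$ with the following property: whenever $K(\cdot,f)\le\sum_j\phi_j$ with nonnegative concave $\phi_j$ and $\sum_j\phi_j(1)<\infty$, there is a decomposition $f=\sum_jf_j$ with $K(\cdot,f_j)\le\gamma\phi_j$. By Peetre's formula~\cite[Ch.~6]{DL}, $K(t,f)=\frac12\hat\omega_f(2t)$, where $\hat\omega_f$ is the least concave majorant of $\omega_f$. The proposition thus applies with $\varphi_j(\ell)=2\phi_j(\ell/2)$. If some $\varphi_j(0^+)$ is positive, stop the proof at a large $N$ and add $f-f^N$ to that term, which increases the constant by an arbitrarily small amount. Hence the $K$-divisibility constant of the real couple $(C,C^1)$ equals $\gamma_*$.

\end{document}
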